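# Convergence and Divergence of Deep Galerkin Methods for Weak Solutions: How Large Must the Test Network Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the deep Galerkin method for weak solutions (DGMW) without coercivity. For well-posed elliptic problems, including the Stokes system and equations with sign-changing coefficients, we prove that ReLU networks inherit the continuous inf–sup condition. A trial network of size $m$ needs a test network of size $O(K^2m)$, where $K$ is polylogarithmic in $m$ for networks of logarithmic depth and polynomial weights. Quasi-optimality and a convergence rate in the number of samples follow. We then show that ellipticity is the dividing line for Friedrichs learning. For elliptic systems the method converges with test networks of polynomial size. For a generic smooth non-elliptic system and a generic source in $L^2$, every sequence of exact minimizers diverges if the network sizes are subexponential in the depth, even with exact integration. Exponentially large test networks restore convergence.

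## 1. Introduction

Neural networks have been used to solve partial differential equations through the strong form [24], through an energy [10], and through the weak form. The last approach needs neither a smooth solution nor a minimum principle. One network represents the solution, a second represents the test function, and the two are trained against each other. The method was introduced as the weak adversarial network in [30], and we call it DGMW following [19]. Friedrichs learning [9] applies the same idea to symmetric first-order systems, with transport equations and discontinuous solutions among its main targets.

### 1.1. Related works and our contributions

A Galerkin method is quasi-optimal when its trial and test classes satisfy a discrete inf–sup condition. For coercive problems one can test with the error itself. This is the basis of the analysis of Jiao, Lai, Wang, Yang and Yang [19], who use one class for both networks, state the sample bound $\epsilon^{-Cd\log d}$ for accuracy $\epsilon$, and name Friedrichs learning as the next problem.

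The quasi-optimality theorems of [6, 23] require a condition of inf–sup type on the two network classes, and [1] assumes a Fortin operator. The methods of [25, 27] use linear test spaces and carry a remainder term. A uniform inf–sup constant is obtained in [20] for a linearized network enriched with mesh functions. To our knowledge, no general bound on the test network was available for deep trial networks, apart from the size of a mesh that resolves all trial functions. Such a mesh is exponentially large in the depth. It was also not known whether Friedrichs learning converges.

We prove the following.

- **Elliptic problems need only a slightly larger test network.** If the continuous problem has inf–sup constant $\alpha$, then test networks of size $O(K^2m)$ give a discrete constant proportional to $\alpha$ for all differences of trial networks of size $m$ that have norm at least $\eta$ (Theorem 3.5). Here $K$, defined in (1.1), is the depth times a logarithm, plus $\log_2(1/\eta)$. Consequently DGMW is quasi-optimal and its loss estimates its error (Theorem 5.2).

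- **Without ellipticity, Friedrichs learning diverges generically** (Theorem 6.4). For example, take all trial networks of size $m$ with weights bounded by $2$, and all test networks of size $S_m\ge m$. With $S_m=m^4$ the method converges for every elliptic system. With $S_m=2^{Cm}$ it converges for every system, where $C$ depends on the system. With any $S_m=2^{o(m)}$, all sequences of minimizers are unbounded for a generic non-elliptic system and source.

The first proof samples a multilevel preconditioner of the type of [8]. Turning a Monte Carlo formula into a network is an established technique [4, 16], as is bit extraction [5]. The second proof combines geometric optics [21] with sign counting [15, 28] and the Occam argument of [7]. That a small discriminator can be fooled is known for generative models [3].

### 1.2. Organization

Section 2 decomposes the error. Sections 3 and 4 bound the adversarial and statistical errors, and Section 5 combines them. Section 6 treats Friedrichs learning, and Section 7 concludes.

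We use the following notation. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\sigma(t)=\max\{t,0\}$. A network of depth $\mathcal D$ has input $x\in[0,1]^d$, $\mathcal D-1$ hidden layers and an affine output layer. A hidden neuron applies $\sigma$ to an affine function. Each layer may read the input and all earlier layers. The size is the number of nonzero weights, biases included.

We write $\mathcal N(\mathcal D,m,B)$ for the networks of depth at most $\mathcal D$, size at most $m$ and weights bounded by $B$, where $\mathcal D\le m$ and $B\ge1$. The class $\mathcal N(\mathcal D,m)$ has no bound on the weights, and $\mathcal N(m)$ has none on the depth either. For $0<\eta<1$ put
$$K_0=\mathcal D\log_2(2Bm/\mathcal D),\qquad K=K_0+\log_2(1/\eta).\tag{1.1}$$
Note that $K_0\ge\max\{\mathcal D,\log_2m\}$. Four known facts will be used.

- **(N1)** Every continuous piecewise affine function with finitely many pieces is a network. The maximum of $k$ numbers needs size $O(k)$ and depth $O(\log k)$ [2].
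- **(N2)** On $|t|\le2^k$, the function $\operatorname{dist}(t,\mathbb Z)$ is a network of size $O(k)$ with bounded weights [26].
- **(N3)** On a fixed square, the product $st$ is approximated within $\epsilon$ in $W^{1,\infty}$ by a network of size $O(\log(1/\epsilon))$ with bounded weights that vanishes when $st=0$ [29, 17].
- **(W)** Any $k$ polynomials of degree at most $\Delta$ in $S$ variables take at most $(Ck\Delta)^S$ sign vectors in $\{-,0,+\}^k$ [28, 15].

## 2. Error Decomposition

Let $\Omega$ be the torus $\mathbb T^d$, identified with $[0,1)^d$, or a Lipschitz domain whose closure lies in $(0,1)^d$ and has a finite triangulation. The test space is $V=V_1\times\dots\times V_p$. Each factor is $L^2(\Omega)$ or
$$H^1_\Gamma(\Omega)=\{v\in H^1(\Omega):v|_\Gamma=0\},$$
where $\Gamma$ is a possibly empty union of closed boundary faces that may depend on the factor. The trial space $U$ is a product of the same kind, in which an $L^2$ factor may be restricted to mean zero.

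Let $\mathbf Dv$ list all components of $v$ and the first derivatives of its $H^1$ components. Thus $\|v\|_V=\|\mathbf Dv\|$, and likewise in $U$. The derivatives and the $L^2$ components are called the top-order entries. Define
$$a(w,v)=\int_\Omega A\,\mathbf Dw\cdot\mathbf Dv+\int_{\partial\Omega}\beta w\cdot v,\qquad \mathcal L(w,v)=a(w,v)-\int_\Omega f\cdot\mathbf Dv-\int_{\partial\Omega}g\cdot v,$$
where the boundary terms involve only $H^1$ components. We assume:

- **(A1)** $A,\beta\in L^\infty$ and $f,g\in L^2$. The entries of $A$ that couple two top-order entries are uniformly continuous inside each simplex of some finite triangulation.
- **(A2)** $\|a(w,\cdot)\|_{V^*}\ge\alpha\|w\|_U$ for all $w\in U$, with $\alpha>0$.
- **(A3)** There is $u\in U$ with $\mathcal L(u,v)=0$ for all $v\in V$.

These assumptions cover second-order equations with Dirichlet, Neumann, Robin or mixed conditions, the Stokes system, well-posed transmission problems with sign-changing coefficients, and elliptic first-order systems. We write $C_*$ for constants that depend only on the problem.

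**Lemma 2.1.** *Let $\rho$ be the distance to $\Gamma$ in the maximum metric of $\mathbb T^d$, with $\rho\equiv1$ if $\Gamma=\emptyset$. There is $H\ge1$ such that every $v\in H^1_\Gamma(\Omega)$ has an extension $z\in H^1(\mathbb T^d)$ with*
$$\|z\|_{H^1}+\|z/\rho\|\le H\|v\|_{H^1(\Omega)}.$$

*Proof.* Take any bounded extension. Its trace vanishes on each face $\Gamma'$ of $\Gamma$. Hardy's inequality $\|z/\operatorname{dist}(\cdot,\Gamma')\|_{L^2(O)}\le C\|z\|_{H^1(O)}$ holds for such functions on a bounded Lipschitz domain $O$ with $\Gamma'\subset\partial O$ [11]. Apply it to the two parts into which the hyperplane of $\Gamma'$ cuts the unit cube, and sum over the faces. ∎

We take one $H$ for all factors of $V$. The function $\rho$ is piecewise affine, so it is a network.

Let $\mathcal P\subset U$ be a class of networks, and let $\mathcal Q=-\mathcal Q$ be a class of networks in the unit ball of $V$. Let $\widehat{\mathcal L}$ be the Monte Carlo approximation of $\mathcal L$ from $n$ independent uniform points in $\Omega$ and $n$ on $\partial\Omega$. At the sample points we use right partial derivatives, which always exist. Exact integration means $\widehat{\mathcal L}=\mathcal L$. Put
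$$\mathcal L_1(w)=\sup_{v\in\mathcal Q}\mathcal L(w,v),\qquad\mathcal L_2(w)=\sup_{v\in\mathcal Q}\widehat{\mathcal L}(w,v),\qquad|w|_{\mathcal Q}=\sup_{v\in\mathcal Q}a(w,v).$$
DGMW minimizes $\mathcal L_2$ over $\mathcal P$. For an output $\hat u\in\mathcal P$ and a number $\gamma>0$, define
$$\begin{aligned}\mathcal E_{app}&=\inf_{w\in\mathcal P}\|w-u\|_U,&\mathcal E_{adv}&=\sup_{w\in\mathcal P-\mathcal P}\big(\|w\|_U-\gamma^{-1}|w|_{\mathcal Q}\big),\\ \mathcal E_{sta}&=2\sup_{\mathcal P\times\mathcal Q}|\mathcal L-\widehat{\mathcal L}|,&\mathcal E_{opt}&=\mathcal L_2(\hat u)-\inf_{\mathcal P}\mathcal L_2.\end{aligned}$$
The adversarial error $\mathcal E_{adv}$ measures the failure of the discrete inf–sup condition with constant $\gamma$.

**Proposition 2.2.** *We have*
$$\|\hat u-u\|_U\le(1+2\|a\|/\gamma)\,\mathcal E_{app}+\mathcal E_{adv}+\gamma^{-1}(\mathcal E_{sta}+\mathcal E_{opt}),\tag{2.1}$$
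*and every $w\in\mathcal P$ satisfies*
$$\|a\|^{-1}\mathcal L_1(w)\le\|w-u\|_U\le\gamma^{-1}\mathcal L_1(w)+(1+\|a\|/\gamma)\,\mathcal E_{app}+\mathcal E_{adv}.\tag{2.2}$$

*Proof.* The map $|\cdot|_{\mathcal Q}$ is a seminorm, and $\mathcal L_1(w)=|w-u|_{\mathcal Q}\le\|a\|\|w-u\|_U$. For $\bar u\in\mathcal P$,
$$\|w-\bar u\|_U\le\mathcal E_{adv}+\gamma^{-1}\big(\mathcal L_1(w)+\|a\|\|\bar u-u\|_U\big).$$
This gives (2.2). Since $\mathcal L_1(\hat u)\le\|a\|\mathcal E_{app}+\mathcal E_{sta}+\mathcal E_{opt}$, (2.1) follows. ∎

## 3. Adversarial Error

A trial network can have exponentially many pieces, but it has only $O(K_0)$ dyadic scales. At each scale we test with a lattice of disjoint bumps. Only one bump is active at a given point, so the test network can compute the coefficient of that bump from a few evaluations of the trial network.

**Lemma 3.1.** *Let $w\in\mathcal N(\mathcal D,m,B)$, and compute $\nabla w$ by the chain rule with $\sigma'=1_{(0,\infty)}$. The entries of $w$ and $\nabla w$ are bounded by $2^{K_0}$. Every segment in $[0,1]^d$ splits into at most $2^{K_0}$ intervals, inside each of which $w$ is affine and $\nabla w$ is constant.*

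*Proof.* Suppose $m_l$ weights enter layer $l$. That layer multiplies the bound on values and partial derivatives by at most $1+Bm_l$. It multiplies the number of intervals on which all neurons have constant sign by at most $1+m_l$. Finally $\prod_l(1+Bm_l)\le(1+Bm/\mathcal D)^{\mathcal D}\le2^{K_0}$. ∎

The chain rule gives the weak gradient almost everywhere. For a field $F$ on $\mathbb T^d$ let $\omega_F(t)=\sup_{|y|_\infty\le t}\|F(\cdot+y)-F\|$. Suppose $|F|\le M$ and $F$ has at most $P$ affine pieces on each axis-parallel line. Its variation on such a line is at most $4PM$, so
$$\omega_F(t)^2\le8dPM^2t.\tag{3.1}$$

A *threshold network* may use the activation $1_{(0,\infty)}$ as well as $\sigma$. It can multiply a bit $b$ by a number $|t|\le M$, since $bt=\sigma(t-M+Mb)-\sigma(-t-M+Mb)$.

**Lemma 3.2.** *For a threshold network $F$ of depth $\mathcal D$ and size $S$ there are $F_\Lambda\in\mathcal N(\mathcal D,CS)$ such that, for each $x$, $F_\Lambda(x)=F(x)$ for all large $\Lambda$.*

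*Proof.* Replace $1_{(0,\infty)}(t)$ by $\sigma(\Lambda t)-\sigma(\Lambda t-1)$ and use induction on the layers. ∎

In the next two lemmas $C,c,C_0,C_1,c_1$ are positive absolute constants. Let $F=(F_0,F')$ be a bounded field with values in $\mathbb R\times\mathbb R^d$ that vanishes almost everywhere outside $\Omega$. Let
$$\Phi(z)=\int_{\mathbb T^d}F_0z+F'\cdot\nabla z,$$
and let $N>0$ be the norm of $\Phi$ on $H^1_\Gamma(\Omega)$. We assume, with $C_0$ sufficiently large, that $\kappa$ and the integer $J$ satisfy
$$\|F\|\le\kappa N,\qquad2^{-J}\|F\|_\infty+\omega_F(2^{-J})\le\frac N{C_0dH}.\tag{3.2}$$

Let $I=[-\frac12,\frac12]^d$ and $\phi(x)=c_\phi\,\sigma(\frac12-\frac1{8d}-|x|_\infty)$, normalized by $\int\phi=1$. Then $c_\phi\le8d$. The function $\phi$ is concave on its support, so the positive part of the measure $\Delta\phi$ lies on the boundary of the support and has mass at most $2dc_\phi$. Also $\phi$ is even in each variable. Hence
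$$|\hat\phi(\xi)|\le\min\{1,32d^2|\xi|^{-2}\},\qquad|1-\hat\phi(\xi)|\le|\xi|^2.\tag{3.3}$$
Put $\ell_j=2^{-j}$ and $\phi_j=\ell_j^{-d}\phi(\cdot/\ell_j)$, regarded as a function on $\mathbb T^d$. For $1\le j\le2J$ define
$$\begin{aligned}\theta_j(y)&=1_{\{\rho(y)>\ell_j\}}\,\ell_j\,\Phi(\phi_j(\cdot-y))\\&=1_{\{\rho(y)>\ell_j\}}\int_IF(y+\ell_jt)\cdot\big(\ell_j\phi(t),\nabla\phi(t)\big)\,dt.\end{aligned}\tag{3.4}$$
Set $\Sigma^2=\sum_j\|\theta_j\|^2$ and $\bar v=\sum_j\ell_j\,\phi_j*\theta_j$.

**Lemma 3.3.** *We have $\Phi(\bar v)=\Sigma^2$, $\|\bar v\|_{H^1(\mathbb T^d)}\le Cd\Sigma$ and $\Sigma\ge cN/H$.*

*Proof.* The identity follows from (3.4). By (3.3) and summation of two geometric series,
$$(1+|\xi|^2)\sum_j\ell_j^2|\hat\phi(\ell_j\xi)|^2\le Cd^2.$$
The Cauchy–Schwarz inequality for each Fourier coefficient of $\bar v$ gives the second claim.

For the third, let $z$ be the extension of a unit vector of $H^1_\Gamma(\Omega)$ given by Lemma 2.1. Put $z_j=z1_{\{\rho>2\ell_j\}}$ and $Z_j=\phi_j*\phi_{j+1}*z_j$. Then $Z_0=0$, because $\rho\le1$, and
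$$Z_j-Z_{j-1}=\phi_j*h_j,\qquad h_j=\phi_{j+1}*z_j-\phi_{j-1}*z_{j-1}.$$
The function $h_j$ vanishes where $\rho\le\ell_j$. Therefore $\Phi(Z_{2J})=\sum_j\ell_j^{-1}(h_j,\theta_j)$. Moreover,
$$\|h_j\|\le\|(\phi_{j+1}-\phi_{j-1})*z\|+2\|z1_{\{\rho\le4\ell_j\}}\|.$$
We have $\sum_j\ell_j^{-2}\min\{1,|\ell_j\xi|^4\}\le C|\xi|^2$ and $\sum_j\ell_j^{-2}1_{\{\rho\le4\ell_j\}}\le C\rho^{-2}$. With (3.3) this gives $\sum_j\ell_j^{-2}\|h_j\|^2\le CH^2$, and so $|\Phi(Z_{2J})|\le CH\Sigma$.

It remains to treat $e=z-Z_{2J}$. From (3.3), $\|z-z_{2J}\|\le2H\ell_{2J}$ and $\|\nabla\phi_j\|_{L^1}\le8d/\ell_j$, we get $\|e\|\le CH4^{-J}$ and $\|\nabla e\|\le CdH$. Write $F'=(F'-\phi_J*F')+\phi_J*F'$ and integrate the second part by parts. Then
$$|\Phi(e)|\le CdH\big(\omega_F(2^{-J})+2^{-J}\|F\|\big)\le N/2$$
by (3.2). Taking the supremum over $z$ gives $N\le CH\Sigma+N/2$. ∎

**Lemma 3.4.** *Suppose also that $F$ and $\rho$ are threshold networks of depth at most $\mathcal D$ and size at most $S$, with $S\ge d$. Then there is a ReLU network $v\in H^1_\Gamma(\Omega)$ of depth at most $C(J+\mathcal D)$ and size at most $C(d\kappa HJ)^2S$ such that*
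$$\|v\|_{H^1}\le1,\qquad\Phi(v)\ge\frac{c_1N}{dH},\qquad\|v\|_{W^{1,\infty}}\le\frac{CdHJ\|F\|_\infty}N.$$

*Proof.* *Step 1: sampling.* Let $q=\lceil(d\kappa H)^2J\rceil$. For each $j$ draw a shift $s_j$ uniformly from $[0,\ell_j)^d$ and $q$ points uniformly from $I$, all independently. Define $\hat\theta_j(y)$ by replacing the integral in (3.4) with the average over these points. Put
$$v_j(x)=\ell_j^{1+d}\sum_{y\in(s_j+\ell_j\mathbb Z^d)/\mathbb Z^d}\hat\theta_j(y)\,\phi_j(x-y),\qquad\tilde v=\sum_{j=1}^{2J}v_j.$$
Each $v_j$ vanishes near $\Gamma$, and $\mathbb Ev_j=\ell_j\phi_j*\theta_j$. The bumps in $v_j$ have disjoint supports. Averaging over $s_j$ and then over the points gives
$$\mathbb E\|v_j\|_{H^1}^2\le Cd^2\,\mathbb E\|\hat\theta_j\|^2\le Cd^2\big(\|\theta_j\|^2+Cd^2\|F\|^2/q\big).$$
The levels are independent, so Lemma 3.3 and the choice of $q$ yield
$$\mathbb E\Phi(\tilde v)=\Sigma^2,\qquad\mathbb E\|\tilde v\|_{H^1}^2\le\|\bar v\|_{H^1}^2+\sum_j\mathbb E\|v_j\|^2_{H^1}\le C_1d^2\Sigma^2.$$
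Hence, with positive probability,
$$\Phi(\tilde v)\ge\frac{\Sigma^2}2+\frac{\|\tilde v\|_{H^1}^2}{2C_1d^2}.$$
Almost surely $|\hat\theta_j(y)|\le Cd\|F\|_\infty$ at all lattice points. Fix an outcome with both properties, and put $\lambda=\max\{\|\tilde v\|_{H^1},d\Sigma\}$. Then $\Phi(\tilde v/\lambda)\ge c\Sigma/d$ and $\|\tilde v\|_{W^{1,\infty}}\le Cd^2J\|F\|_\infty$. Thus $\tilde v/\lambda$ satisfies the three required inequalities.

*Step 2: rounding.* Round each $\hat\theta_j(y)$ down to a multiple of $\mu=cN/(dH^2J)$. Zero coefficients stay zero. The change in $\tilde v/\lambda$ therefore belongs to $H^1_\Gamma$, and its $W^{1,\infty}$ norm is at most $CdJ\mu/\lambda\le Cc/(dH)$. For small $c$, half the rounded function still satisfies the three inequalities, with other constants. Call it $v$.

Since $N\le\|F\|_\infty$, (3.2) gives $dH\le2^J$ and $|\hat\theta_j|/\mu\le CJ4^J$. Each rounded coefficient can thus be written as $\mu(\sum_{i=0}^{k}2^ib_i-2^k)$, with $k\le CJ$ and bits $b_i$.

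*Step 3: $v$ is a network.* Fix $j$. By (N1) and (N2),
$$\psi(x)=\sigma\Big(\tfrac12-\tfrac1{8d}-\max_i\operatorname{dist}\big((x-s_j)_i/\ell_j,\mathbb Z\big)\Big)$$
has size $O(dJ)$ and depth $O(J)$. Where $\psi>0$, each number $(x-s_j)_i/\ell_j+\frac32$ is positive and at distance at least $\frac1{8d}$ from $\mathbb Z$. Its integer part is found by subtracting binary digits one at a time, using ramps of width $\frac1{8d}$ for the comparisons. So a network of size $O(dJ)$ and depth $O(J)$ returns the nearest lattice point $y$ exactly on $\{\psi>0\}$.

A threshold network of size $O(qS+J)$ and depth $O(\mathcal D+J)$ computes the bits $b_i$ from $y$. It reduces the arguments modulo $1$, evaluates $\rho$ once and $F$ at $q$ points, forms a fixed linear combination, and extracts the digits. Only finitely many $y$ occur, so Lemma 3.2 turns this into a ReLU network that is exact at all of them. Level $j$ of $v$ is now a constant multiple of
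$$\sum_{i=0}^k2^i\min\{\sigma(b_i),\psi\}-2^k\psi.$$
This formula is also correct where $\psi=0$, whatever values the $b_i$ take there. Summing over the $2J$ levels finishes the proof. ∎

**Theorem 3.5.** *Assume (A1) and (A2), and put $\gamma=c\alpha/(\sqrt p\,dH)$ with a suitable absolute constant $c>0$. Let $w$ be a difference of two elements of $U\cap\mathcal N(\mathcal D,m,B)$ with $\|w\|_U\ge\eta$. Then there is $v\in V\cap\mathcal N(C_*K,C_*K^2m)$ such that*
$$\|v\|_V\le1,\qquad a(w,v)\ge\gamma\|w\|_U,\qquad\|\mathbf Dv\|_\infty\le C_*K\frac{\|\mathbf Dw\|_\infty}{\|w\|_U}.$$

*Proof.* We may assume $c_1\le\frac12$, and we take $c=c_1/4$. The top-order coefficients are uniform limits of coefficients that are constant on finitely many simplices. The other terms of $a$ define a compact operator $U\to V^*$, by Rellich's theorem and compactness of the trace. They are therefore limits of operators of finite rank. Every element of $V^*$ has the form $\int G\cdot\mathbf Dv$, and $G$ is an $L^2$ limit of piecewise constant fields.

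Hence there is a form $\bar a$, independent of $w$, with $\|a-\bar a\|\le\gamma$ and
$$\bar a(w,v)=\int_\Omega G_w\cdot\mathbf Dv,\qquad G_w=1_\Omega\Big(\bar A\,\mathbf Dw+\sum_{k=1}^{k_0}\lambda_k(w)G_k\Big).$$
Here $\lambda_k\in U^*$, and $\bar A$ and $G_k$ are constant on finitely many simplices.

The chain rule computes $\mathbf Dw$ by sums and products with bits. Indicators of simplices are threshold networks, and the numbers $\lambda_k(w)$ serve as weights. So $G_w$ agrees almost everywhere with a threshold network of depth $C_*\mathcal D$ and size $C_*m$. By Lemma 3.1 and (3.1),
$$\|G_w\|\le C_*\|w\|_U,\qquad\|G_w\|_\infty\le C_*\|\mathbf Dw\|_\infty\le C_*2^{K_0},\qquad\omega_{G_w}(t)^2\le C_*8^{K_0}t.$$

By (A2), the restriction of $\bar a(w,\cdot)$ to some factor $V_i$ has norm $N\ge\alpha\|w\|_U/(2\sqrt p)$. Let $F$ be the corresponding block of $G_w$. We set the other components of $v$ to zero.

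If $V_i=H^1_\Gamma$, then (3.2) holds with $\kappa\le C_*$ and $J\le C_*K$, and we apply Lemma 3.4. If $V_i=L^2$, clip the networks $F_\Lambda$ of Lemma 3.2 at $\pm\|F\|_\infty$. They converge to $F$ in $L^2$ by dominated convergence, so one of them, normalized, gives $\bar a(w,v)\ge N/2$. In both cases $\bar a(w,v)\ge2\gamma\|w\|_U$, and the claims follow. ∎

**Remark 3.1.** The coefficients are approximated only to the fixed accuracy $\gamma$, whatever $m$ and $\eta$ are. The losses in Lemma 3.4 are polynomial in $d$ and $H$. The constant $C_*$ also contains the cost of describing $\Omega$ and $\bar a$, which can be large in high dimension.

## 4. Statistical Error

The test networks above have no bound on their weights, so we estimate their complexity by counting sign patterns.

**Theorem 4.1.** *Let $f,g$ be bounded and $\mathcal P,\mathcal Q\subset\mathcal N(\mathcal D',S)$ with $S\ge2$. Suppose $\|\mathbf Dw\|_\infty\le M$ on $\mathcal P$ and $\|\mathbf Dv\|_\infty\le M'$ on $\mathcal Q$, where $M,M'\ge1$. Then*
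$$\mathbb E\,\mathcal E_{sta}\le C_*M(\delta+M'\delta^2),\qquad\delta^2=\frac{S\mathcal D'\log S\,\log(2M')}n.$$

*Proof.* The interior integrands $(A\mathbf Dw-f)\cdot\mathbf Dv$ are bounded by $C_*MM'$. Since $\|v\|_V\le1$, their second moments are at most $C_*M^2$.

We bound their pseudo-dimension as in [5]. Fix one of the at most $S^{C_*S}$ pairs of architectures, and fix $k$ points and thresholds. Once the signs in the earlier layers are fixed, the pre-activations of the next layer and their right derivatives at these points are polynomials of degree at most $\mathcal D'$ in the weights. After the last layer, the integrands are polynomials of degree at most $2\mathcal D'$. Applying (W) once per layer gives at most $(C_*kS\mathcal D')^{2S\mathcal D'}$ patterns. So the pseudo-dimension is $P\le C_*S\mathcal D'\log S$.

Consider a class of pseudo-dimension $P$, bounded by $b$, with second moments at most $s^2\le b^2$. By [18] and [14, Proposition 2.1], the expected uniform deviation of its empirical means is at most
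$$C\Big(s\sqrt{P\log(2b/s)/n}+bP\log(2b/s)/n\Big).$$
This bounds the interior term. The boundary term is treated in the same way, using the trace theorem for the second moments. ∎

## 5. Convergence Rate for Elliptic Problems

**Lemma 5.1.** *A Lipschitz piecewise affine function on a shape-regular quasi-uniform triangulation of $\Omega$ with $k$ simplices is a network of size $O(k)$ and depth $O(\log k)$. The weights are bounded in terms of its $W^{1,\infty}$ norm.*

*Proof.* Let $h$ be the mesh size. For a simplex $E$ let $w_E$ be the affine function that agrees with $w$ on $E$, and let $\lambda_{E,i}$ be the barycentric coordinates. We have $w_E-w\le C\|w\|_{W^{1,\infty}}\operatorname{dist}(\cdot,E)$ and $\operatorname{dist}(\cdot,E)\le C\sum_i\sigma(-h\lambda_{E,i})$. Hence
$$w=\max_E\Big\{w_E-\Lambda\sum_i\sigma(-h\lambda_{E,i})\Big\}\quad\text{on }\Omega$$
for $\Lambda=C\|w\|_{W^{1,\infty}}$. Apply (N1). ∎

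**Theorem 5.2.** *Assume (A1)–(A3), and let $\gamma$ be as in Theorem 3.5. Let $\mathcal P\subset U\cap\mathcal N(\mathcal D,m,B)$ and*
$$\mathcal Q=\{v\in V\cap\mathcal N(C_*K,C_*K^2m):\|v\|_V\le1\}.$$

*(1) With exact integration,*
$$\|\hat u-u\|_U\le(1+2\|a\|/\gamma)\inf_{w\in\mathcal P}\|w-u\|_U+\eta+\gamma^{-1}\mathcal E_{opt},$$
*and (2.2) holds with $\eta$ in place of $\mathcal E_{adv}$.*

*(2) Let $f,g$ be bounded, $2\le m\le n$ and $\eta=n^{-1/2}$. Suppose $\|\mathbf Dw\|_\infty\le M$ on $\mathcal P$, with $M\ge1$, and restrict $\mathcal Q$ by $\|\mathbf Dv\|_\infty\le2C_*K\sqrt{n/m}$. Then*
$$\mathbb E\|\hat u-u\|_U\le C_*\big(\mathcal E_{app}+K^6M\sqrt{m/n}+\mathbb E\,\mathcal E_{opt}\big).$$

*(3) If in addition $\mathbf Du$ is Lipschitz and $\mathcal E_{opt}=0$, then a trial class of size $m\asymp n^{d/(d+2)}$ and depth $O(\log n)$ gives*
$$\mathbb E\|\hat u-u\|_U\le C_*\,n^{-1/(d+2)}\log^{12}n.$$

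*Proof.* Theorem 3.5 gives $\mathcal E_{adv}\le\eta$, so (1) follows from Proposition 2.2.

In (2), the test function of Theorem 3.5 satisfies the extra restriction whenever $\|w\|_U\ge M\sqrt{m/n}$. Hence $\mathcal E_{adv}\le M\sqrt{m/n}$. Theorem 4.1 applies with $\delta^2\le C_*K^5m/n$, and Proposition 2.2 gives the bound.

For (3), interpolate $u$ on a mesh of size $h\asymp m^{-1/d}$ that respects the Dirichlet faces, and subtract means where required. By Lemma 5.1 we obtain $\mathcal E_{app}\le C_*m^{-1/d}$ with $M,B\le C_*$ and $K\le C_*\log^2n$. ∎

The exponent in (3) is the one obtained for the deep Ritz method in the coercive case [22].

## 6. Convergence and Divergence of Friedrichs Learning

Let $d\ge2$. We work on $\mathbb T^d$, and in this section all network classes are intersected with $H^1(\mathbb T^d)^p$. Let $\mathfrak F$ be the set of operators
$$T=\sum_{k=1}^dA_k\partial_k+A_0$$
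with $C^\infty$ coefficients of size $p\times p$, where $A_1,\dots,A_d$ are symmetric and $A_0+A_0^{\mathsf T}-\sum_k\partial_kA_k$ is positive definite. We give $\mathfrak F$ the $C^\infty$ topology of the coefficients, and write $T^*$ for the formal adjoint.

We use the following classical facts [13]. There is $\mu>0$, locally uniform in $T$, with $(Tv,v)\ge\mu\|v\|^2$. For $f\in L^2$ the equation $Tu=f$ has a unique weak solution $u\in L^2$, and $\|u\|\le\|f\|/\mu$. The set $T(C^\infty)$ is dense in $L^2$. For each $s$, the operator $(T+\lambda)^{-1}$ is bounded on $H^s$ when $\lambda$ is large. The same holds for $T^*$.

The operator is *elliptic* if $A(x,\xi)=\sum_k\xi_kA_k(x)$ is invertible for all $x$ and all $\xi\ne0$. The non-elliptic operators form a closed subset $\mathfrak H$ of $\mathfrak F$. It contains every scalar advection–reaction operator and every symmetric hyperbolic operator in $\mathfrak F$. Since $\mathfrak F$ is open in a Fréchet space, $\mathfrak H\times L^2$ is a Baire space.

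Friedrichs learning [9] minimizes over $\mathcal P$ the loss
$$\mathcal J(w)=\sup_{0\ne v\in\mathcal Q}\frac{|(w,T^*v)-(f,v)|}{\|T^*v\|}=\sup_{0\ne v\in\mathcal Q}\frac{|(w-u,T^*v)|}{\|T^*v\|}.$$
Here $\mathcal Q$ need not be normalized.

The divergence arises as follows. A tiny random perturbation of the coefficients hides a high-frequency wave from all small test networks. We leave the coefficients unperturbed on a few thin slabs and let the true solution carry the wave only there. A minimizer must reproduce the wave on those slabs. It is too small a network to single them out, so it reproduces the wave on many other slabs as well.

**Lemma 6.1.** *Consider $M$ functionals, each a sum of at most $M$ terms $\int_qP(v,\nabla v)\,dx$, where $q\subset[0,1]^d$ is a box and $P$ is a polynomial of degree at most two. On $\mathcal N(S)$ they take at most $\exp(CS(S+\log M))$ sign vectors, where $C=C(d,p)$.*

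*Proof.* Fix one of the at most $(CS)^{CS}$ architectures, with weights $\theta\in\mathbb R^S$. Fix a box $q$ and one of the at most $2^S$ activation patterns. Under this pattern the pre-activations and outputs are affine in $x$, with coefficients of degree at most $S$ in $\theta$. The pattern occurs on the part $R(\theta)$ of $q$ where the active pre-activations are positive and the others are nonpositive.

List these pre-activations, the $2d$ affine functions defining $q$, and the constant $1$. Form the determinants of all $(d+1)$-tuples of their coefficient vectors. By Cramer's rule, the signs of these determinants decide which $d$-tuples have a unique common zero. They also decide the sign of every listed function at each such point. They therefore decide whether $R(\theta)$ has positive volume and, if so, fix the face lattice of its closure.

The face lattice and an ordering of the vertices fix a pulling triangulation, which uses no new vertices. To fix orientations, we also record the signs of the numerators of the signed volumes of all simplices spanned by the common zeros.

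Over all boxes and patterns we have recorded at most $M^22^{CS}$ polynomials of degree at most $CS$. On a set where their signs are constant, the integral over each simplex is a fixed rational function of $\theta$ of degree at most $CS$, with nonvanishing denominator. Multiplying by the squares of the denominators turns each functional into a polynomial of degree at most $M2^{CS}$ with the same sign. Apply (W) to the recorded polynomials, and then to these $M$ polynomials on each sign set. ∎

Call $T_0\in\mathfrak H$ *simple* if, near some $x_0\in(0,1)^d$, there are a smooth function $\varphi$ and a smooth unit vector field $b$ with
$$\varphi(x_0)=0,\qquad\nabla\varphi\ne0,\qquad A(x,\nabla\varphi)\,b=0,\qquad\zeta:=\big((b^{\mathsf T}A_kb)(x_0)\big)_{k=1}^d\ne0.\tag{6.1}$$

**Lemma 6.2.** *Simple operators are dense in $\mathfrak H$.*

*Proof.* Let $A(x_0,\xi_0)b_0=0$ with $|\xi_0|=|b_0|=1$, and take a unit vector $\xi_1\perp\xi_0$. Add to the symbol
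$$\epsilon(\xi\cdot\xi_0)(\mathrm{Id}-b_0b_0^{\mathsf T})+\epsilon(\xi\cdot\xi_1)b_0b_0^{\mathsf T}.$$
For small $\epsilon>0$ the kernel at $(x_0,\xi_0)$ is spanned by $b_0$, and $\zeta\ne0$. The zero eigenvalue extends to a smooth eigenvalue $\lambda(x,\xi)$ with a smooth unit eigenvector, and $\nabla_\xi\lambda(x_0,\xi_0)=\zeta$.

Prescribe $\varphi=\xi_0\cdot x$ on a hyperplane through $x_0$ transverse to $\zeta$. The method of characteristics [12, Section 3.2] gives a local solution of $\lambda(x,\nabla\varphi)=0$ with $\nabla\varphi(x_0)=\xi_0$. Let $b$ be the eigenvector at $(x,\nabla\varphi)$. Finally move $x_0$ slightly if necessary and subtract a constant from $\varphi$. ∎

**Proposition 6.3.** *Let $T_0$ be simple, let $u_0$ be a network, and let $k\in\mathbb N^+$ and $R>0$. There is $C$ such that the following holds for all large integers $L$, with $r=2^{-L}$. There is a nonempty open set $\mathcal O\subset\mathfrak H\times L^2$ on which $\|T-T_0\|_{C^k}+\|f-T_0u_0\|\le Cr$, such that for $(T,f)\in\mathcal O$ and*
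$$\mathcal N(CL,CL,2)\subset\mathcal P,\mathcal Q\subset\mathcal N(r^{-1/3})$$
*we have $\inf_{\mathcal P}\mathcal J\le r^3$, and every $w\in\mathcal P$ with $\mathcal J(w)\le2r^3$ satisfies $\|w-u_0\|\ge R$.*

*Proof.* The constants $c_0,C_0$ depend only on $T_0$. An amplitude $\Theta$ will be fixed in terms of $T_0$ and $R$. Other constants may depend on $T_0,u_0,k,R$, but never on $r$. Put
$$S=r^{-1/3},\qquad\ell=r^6,\qquad h=r^{10},\qquad\tau=h^{2k+3},\qquad\delta=h^5\tau.$$

*Step 1: the wave.* By (6.1), for Lipschitz scalar functions $G$ and $\beta$, with $\beta$ supported near $x_0$,
$$T_0(G(\varphi)\beta b)=G(\varphi)\,T_0(\beta b),\qquad T_0^*(G(\varphi)\beta b)=G(\varphi)\,T_0^*(\beta b).\tag{6.2}$$
Let $Q_0$ be the cube of side $r$ centered at $x_0$. Let $\chi=\sigma(1-2|x-x_0|_\infty/r)$, and let $W$ be the odd triangle wave of period $\delta$ and amplitude $1$. Define the slabs $\Pi_i=\{x\in Q_0:i\ell\le\varphi\le(i+1)\ell\}$ and
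$$e=\Theta r^{-d/2}W(\varphi)\chi b,\qquad e_i=e1_{\Pi_i},\qquad v_i=\big(\zeta\cdot(x_0-x)\big)e_i,\qquad z_i=T_0^*v_i.$$
The functions $e_i$ are Lipschitz, because $W$ vanishes at multiples of $\ell$.

Assume without loss of generality that $\partial_1\varphi(x_0)\ne0$, and use $(\varphi,x_2,\dots,x_d)$ as coordinates. Each slab has volume at most $C_0\ell r^{d-1}$. For $i$ in $\mathcal I=\{0,\dots,\lfloor c_0r^{-5}\rfloor\}$, the set $\Pi_i\cap\{\chi\ge\frac12\}$ contains the product of $[i\ell,(i+1)\ell]$ with a ball of radius $c_0r$. Thus $\|e_i\|^2\ge c_0\Theta^2r^5$ for these $i$. Symmetry of the $A_l$ and integration by parts give
$$(e_i,z_i)=(T_0e_i,v_i)=\frac12\sum_l\zeta_l\int e_i^{\mathsf T}A_le_i+O(r)\|e_i\|^2=\Big(\frac{|\zeta|^2}2+O(r)\Big)\|e_i\|^2.$$
Together with (6.2), this shows that for $i\in\mathcal I$,
$$(e_i,z_i)\ge c_0\Theta^2r^5,\qquad\|z_i\|\le C_0\Theta r^{5/2},\qquad\|T_0e_i\|\le C_0\Theta r^{3/2}.\tag{6.3}$$

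*Step 2: networks.* There are $\tilde e,\tilde v_i\in\mathcal N(CL,CL,2)$, supported in $Q_0$, with
$$\|\tilde e-e\|_{H^1}+\|\tilde v_i-v_i\|_{H^1}\le r^6.\tag{6.4}$$
To see this, fix a large $q$ and put $\epsilon=r^q$. Replace $\varphi$, $b$ and $(\zeta\cdot(x_0-x))b$ by Taylor polynomials of fixed degree, and evaluate these with (N3). This gives bounded networks of size $O(L)$ with error at most $\epsilon$ in $W^{1,\infty}(Q_0)$.

On a bounded interval $W$ is a network of size $O(L)$ by (N2). So is $W1_{[i\ell,(i+1)\ell]}$, by clipping the argument. Composing these with the approximate phase causes errors $O(\epsilon/\delta)$ in values and gradients, except where $\varphi$ is within $\epsilon$ of a kink of $W$. That set has measure $O(\epsilon/\delta)$, and the gradients there are $O(1/\delta)$.

Form the remaining products with (N3). The product with $\chi$ is taken last, so that the result vanishes outside $Q_0$. The amplitude needs $O(L)$ doublings, and each bounded weight needs $O(1)$ doublings. Since $\delta$ is a fixed power of $r$, a large $q$ gives (6.4).

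*Step 3: choice of the slabs.* The function $z_i$ is bounded by $r^{-C}$ and is $r^{-C}$-Lipschitz on each affine piece of $\chi$. So there is $\bar z_i$, constant on the cubes of a grid of side $r^C$, with $\|\bar z_i-z_i\|\le r^6$. For $w\in\mathcal N(S)$ let
$$\mathcal B(w)=\{i\in\mathcal I:(w-u_0,\bar z_i)\ge\tfrac12(e_i,z_i)\}.$$
By Lemma 6.1 there are at most $\exp(Cr^{-2/3})$ such sets. Draw $1/r$ indices independently and uniformly from $\mathcal I$. They all lie in a given set of cardinality at most $|\mathcal I|/2$ with probability at most $2^{-1/r}$. Hence there is $\mathcal A\subset\mathcal I$ with $|\mathcal A|\le1/r$ such that, for all $w\in\mathcal N(S)$,
$$\mathcal A\subset\mathcal B(w)\quad\Longrightarrow\quad|\mathcal B(w)|>|\mathcal I|/2.\tag{6.5}$$
Put $u_1=\sum_{i\in\mathcal A}e_i$. The slabs overlap only in null sets, so (6.3) gives $\|T_0u_1\|\le Cr$.

*Step 4: hiding $e-u_1$.* Divide $Q_0$ into $\nu=(r/h)^d\ge r^{-18}$ cells $Q$ of side $h$ and center $x_Q$. A cell is *free* if it meets no $\Pi_i$ with $i\in\mathcal A$. Let $Q'$ be the concentric cube of side $h-2h^2$. Choose $\psi_Q\in C_c^\infty(Q)$ equal to $1$ on $Q'$. Choose $\chi_Q\in C_c^\infty(Q')$ equal to $1$ at distance more than $h^2$ from $\partial Q'$. Both take values in $[0,1]$ and have $j$th derivatives $O(h^{-2j})$. Put
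$$e'=r^{-d/2}W(\varphi)\,b\sum_{Q\text{ free}}\chi(x_Q)\chi_Q.$$
On the free cells, $e-u_1-\Theta e'$ has norm at most $C(h/r+\sqrt h)$. On the other cells it is supported within $Ch$ of the boundaries of the selected slabs, a set of volume at most $C|\mathcal A|hr^{d-1}$. Therefore
$$\|e-u_1-\Theta e'\|\le Cr^4.\tag{6.6}$$

For each free cell choose $\omega_Q$ independently and uniformly from the $2d+2$ operators $\pm\mathrm{Id},\pm\partial_1,\dots,\pm\partial_d$. Define $T_\omega$ by
$$T_\omega^*=T_0^*+\tau\sum_{Q\text{ free}}\psi_Q\,\omega_Q.$$
Then $\|T_\omega-T_0\|_{C^k}\le Ch$, so $T_\omega\in\mathfrak F$. It agrees with $T_0$ outside $Q_0$, where (6.1) still provides singular values of the symbol. Hence $T_\omega\in\mathfrak H$.

Fix a free cell and a network $v$, and write
$$E_Q=\nu\|e'\|^2_{L^2(Q')}\le1,\qquad X_Q=\nu\tau^2\|v\|_{H^1(Q')}^2,\qquad D_Q=\nu\|e'-T_\omega^*v\|^2_{L^2(Q')}.$$
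The wave $W$ has a primitive $W_1$ with $|W_1|\le\delta$, and $W(\varphi)=\partial_1(W_1(\varphi))/\partial_1\varphi$. By (6.2) and an integration by parts in $x_1$,
$$\nu\Big|\int_{Q'}e'\cdot T_0^*v\Big|\le\nu r^{-d/2}\Big|\int_{Q'}W(\varphi)\,T_0(\chi_Qb)\cdot v\Big|\le C\delta h^{-4}\sqrt\nu\,\|v\|_{H^1(Q')}=Ch\sqrt{X_Q}.$$
When we average over $\omega_Q$, the term linear in $\omega_Q$ cancels. Hence
$$\mathbb ED_Q=\nu\|e'-T_0^*v\|_{L^2(Q')}^2+\frac{X_Q}{d+1}\ge E_Q-Ch^2+\frac{X_Q}{2d+2}.\tag{6.7}$$

We now make this estimate uniform in $v$ and stable in $T$. Freeze $r^{d/2}e'$ and the coefficients of $T_0^*$ on a grid of side $r^C$, so that they change by at most $h\tau$. Let $\bar D_Q$ be $D_Q$ computed with the frozen functions. If $\|T-T_\omega\|_{C^1}<h\tau$, then
$$\Big|\sqrt\nu\,\|e'-T^*v\|_{L^2(Q')}-\bar D_Q^{1/2}\Big|\le Ch\big(1+\sqrt{X_Q}\big).$$
For nonnegative numbers, $|s-t|\le y$ implies $s^2\ge(1-h)t^2-y^2/h$. Therefore
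$$\nu\|e'-T^*v\|^2_{L^2(Q')}\ge Z_Q:=(1-h)\bar D_Q-Ch(1+X_Q).\tag{6.8}$$
Taking $T=T_\omega$ and exchanging the roles of $s$ and $t$ gives $\bar D_Q\ge(1-h)D_Q-Ch(1+X_Q)$. By (6.7), $\mathbb EZ_Q\ge E_Q-Ch$ for small $h$.

Let $Y_Q$ be $\min\{\sigma(Z_Q),2d+2\}$ rounded down to a multiple of $h$. Then (6.8) holds with $Y_Q$ in place of $Z_Q$. Moreover $\mathbb EY_Q\ge E_Q-Ch$. This is clear if none of the $2d+2$ values of $Z_Q$ exceeds $2d+2$. If one does, it alone contributes $1\ge E_Q$ to the mean.

As a function of $(Q,\omega_Q)$, the table of values of $Y_Q$ is determined by the signs of the numbers $Z_Q-jh$ with $0\le jh\le2d+2$. These are at most $r^{-C}$ functionals of the kind in Lemma 6.1. So $v\in\mathcal N(S)$ produces at most $\exp(Cr^{-2/3})$ tables. For each table, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_Q(Y_Q-\mathbb EY_Q)\le-\nu r^8\Big)\le e^{-c\nu r^{16}}\le e^{-cr^{-2}}.$$
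By a union bound there is one choice $T_1=T_\omega$ such that
$$\|e'-T^*v\|^2\ge\|e'\|^2-Cr^8\qquad\text{for all }v\in\mathcal N(S)\text{ and }\|T-T_1\|_{C^1}<h\tau.$$
The class $\mathcal N(S)$ is closed under scalar multiples. Minimizing over them and using (6.6), we obtain for the same $v$ and $T$
$$|(e-u_1,T^*v)|\le Cr^4\|T^*v\|.\tag{6.9}$$

*Step 5: all minimizers are large.* Put $f_1=T_1(u_0+u_1)$. Since $T_1=T_0$ on the selected slabs, $\|f_1-T_0u_0\|\le Cr$ and $T_1^*v_i=z_i$ for $i\in\mathcal A$. Let $\mathcal O$ be a small neighborhood of $(T_1,f_1)$ on which (6.9) holds and
$$\|u-u_0-u_1\|\le r^6,\qquad\|T^*v_i-z_i\|\le r^6\quad(i\in\mathcal A).$$
This is possible because $u_0+u_1,v_i\in H^1$ and $\|u-u_0-u_1\|\le\mu^{-1}\|f-T(u_0+u_1)\|$.

After enlarging $C$, we have $u_0+\tilde e\in\mathcal P$. By (6.4) and (6.9), $\mathcal J(u_0+\tilde e)\le Cr^4\le r^3$.

Now let $w\in\mathcal P$ satisfy $\mathcal J(w)\le2r^3$, and suppose $\|w-u_0\|<R$. For $i\in\mathcal A$ we have $\|T^*\tilde v_i-z_i\|\le Cr^6$. Testing with $\tilde v_i$ and using (6.3) gives
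$$(w-u_0,z_i)=(u_1,z_i)+O(r^{11/2})=(e_i,z_i)+O(r^{11/2}).$$
Replacing $z_i$ by $\bar z_i$ on the left costs at most $Rr^6$. Hence $\mathcal A\subset\mathcal B(w)$ for small $r$. By (6.5), at least $c_0r^{-5}$ indices satisfy $(w-u_0,z_i)\ge\frac13(e_i,z_i)$. The $z_i$ are orthogonal, so Bessel's inequality and (6.3) yield
$$\|w-u_0\|^2\ge\sum_{i\in\mathcal B(w)}\frac{(w-u_0,z_i)^2}{\|z_i\|^2}\ge c_0\Theta^2.$$
If $\Theta$ was chosen with $c_0\Theta^2>R^2$, this is a contradiction. ∎

The main theorem combines this construction with Theorem 3.5.

**Theorem 6.4.** *(1) Let $T\in\mathfrak F$ be elliptic, $\mathcal P\subset\mathcal N(\mathcal D,m,B)$ and $\mathcal Q\supset\mathcal N(C_*K^2m)$. For every $f\in L^2$ and $\hat u\in\mathcal P$,*
$$\|\hat u-u\|\le C_*\Big(\inf_{w\in\mathcal P}\|w-u\|+\mathcal J(\hat u)-\inf_{\mathcal P}\mathcal J\Big)+\eta.$$

*(2) The same estimate holds for every $T\in\mathfrak F$ if $\mathcal Q\supset\mathcal N(2^{C_*K})$.*

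*(3) Let $\mathcal P_j,\mathcal Q_j$ be any classes with*
$$\mathcal N(\mathcal D_j,\mathcal D_j,2)\subset\mathcal P_j,\mathcal Q_j\subset\mathcal N(S_j),\qquad\mathcal D_j\to\infty,\qquad\log S_j=o(\mathcal D_j),$$
*and let $\mathcal J_j$ be the corresponding loss. For all $(T,f)$ in a dense $G_\delta$ subset of $\mathfrak H\times L^2$, every sequence $\hat u_j\in\mathcal P_j$ with $\mathcal J_j(\hat u_j)\le\inf_{\mathcal P_j}\mathcal J_j+2^{-\mathcal D_j}$ has a subsequence along which*
$$\mathcal J_j(\hat u_j)\to0\qquad\text{and}\qquad\|\hat u_j-u\|\to\infty.$$

*Proof.* For (1) and (2), the argument of Proposition 2.2 reduces the claim to the following. For each $w\in\mathcal P-\mathcal P$ with $\|w\|\ge\eta$, there is a nonzero $v\in\mathcal Q$ with $(w,T^*v)\ge C_*^{-1}\|w\|\|T^*v\|$.

(1) By ellipticity $T^*:H^1\to L^2$ is Fredholm. By positivity and elliptic regularity its kernel and cokernel are trivial. Hence $a(w,v)=(w,T^*v)$ satisfies (A1) and (A2) on $L^2\times H^1$, and Theorem 3.5 supplies $v$.

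(2) Fix an integer $s>d/2+2$. By Lemma 3.1 and (3.1), a mollification $\tilde w$ of $w$ satisfies $\|\tilde w-w\|\le\|w\|/12$ and $\|\tilde w\|_{H^s}\le2^{C_*K}\|w\|$. Fix $\lambda>0$ so that $G=(T^*+\lambda)^{-1}$ is bounded on $H^s$, and put $z=\sum_{i<q}\lambda^iG^{i+1}\tilde w$. Then
$$T^*z=\tilde w-(\lambda G)^q\tilde w,\qquad\|\lambda G\|_{L^2\to L^2}\le\frac\lambda{\lambda+\mu}<1.$$
A fixed $q$ gives $\|T^*z-w\|\le\|w\|/6$ and $\|z\|_{C^2}\le2^{C_*K}\|w\|$. The piecewise affine interpolant $v$ of $z$ on a mesh of size $2^{-C_*K}$ satisfies $\|T^*v-w\|\le\|w\|/4$. Thus $(w,T^*v)\ge\frac12\|w\|\|T^*v\|$, and $v\in\mathcal Q$ by Lemma 5.1.

(3) For $i\in\mathbb N^+$, consider the pairs $(T,f)$ for which some $j\ge i$ has the following two properties:

- $\inf_{\mathcal P_j}\mathcal J_j\le1/i$;
- every $w\in\mathcal P_j$ whose loss is within $2^{-\mathcal D_j}$ of this infimum has $\|w\|\ge i$.

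Let $\mathcal G_i$ be the interior of this set. By Baire's theorem it suffices to show that each $\mathcal G_i$ is dense.

Networks are dense in $H^1$, so by Lemma 6.2 the pairs $(T_0,T_0u_0)$, with $T_0$ simple and $u_0$ a network, are dense in $\mathfrak H\times L^2$. Every neighborhood of such a pair contains a relative $C^k\times L^2$ ball for some $k$. Apply Proposition 6.3 with $R=i+\|u_0\|$ and $L=\lceil(\mathcal D_j\log S_j)^{1/2}\rceil$. As $j\to\infty$, we have $L/\log S_j\to\infty$ and $L/\mathcal D_j\to0$. For large $j$ the classes therefore satisfy the hypothesis of the proposition, and $2^{-\mathcal D_j}\le r^3\le1/i$. The set $\mathcal O$ then lies both in the given ball and in $\mathcal G_i$. ∎

**Remark 6.1.** For $\mathcal P=\mathcal N(m,m,2)$ and $\eta=2^{-m}$ we have $K=3m$, which gives the example in the introduction. Part (3) also covers the choice $\mathcal P_j=\mathcal Q_j$, and networks of size $m$ and depth $\log^2m$ tested against networks of any polynomial size.

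**Remark 6.2.** Intersecting the trial class with a norm ball, as in [19], does not restore a locally uniform quasi-optimality constant. The proof of Proposition 6.3 uses the lower inclusion for $\mathcal P$ only to obtain $u_0+\tilde e\in\mathcal P$, and $\Theta$ can be chosen so that $\|\tilde e\|\le C_0R$. The network $u_0$ has error $O(r)$, whereas every minimizer has error at least $R-O(r)$.

## 7. Conclusions and Extensions

For elliptic problems, deep ReLU networks satisfy a discrete inf–sup condition without any compatible design of the two classes. It is enough to enlarge the test network by a factor $O(K^2)$. For generic non-elliptic Friedrichs systems no subexponential enlargement suffices, and exact minimizers diverge.

Several questions remain open. Theorem 3.5 proves that a good test network exists, but not that training finds it. The divergence theorem is generic in the sense of Baire. It does not decide special systems, such as those with constant coefficients, and it does not cover smooth sources or networks of fixed depth. Smooth activations and test spaces of type $H(\operatorname{div})$ or $H(\operatorname{curl})$ are also not treated here.

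## References

[1] H. Alsobhi, E. Benny-Chacko, I. Brevis, and K. G. van der Zee, *Neural network dual norms for minimal residual finite element methods*, arXiv:2509.16961.

[2] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, *Understanding deep neural networks with rectified linear units*, ICLR, 2018.

[3] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, *Generalization and equilibrium in generative adversarial nets (GANs)*, ICML, 2017.

[4] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993).

[5] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019).

[6] S. Bertoluzza, E. Burman, and C. He, *WAN discretization of PDEs: best approximation, stabilization, and essential boundary conditions*, SIAM J. Sci. Comput., 46 (2024).

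[7] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Occam's razor*, Inform. Process. Lett., 24 (1987).

[8] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990).

[9] F. Chen, J. Huang, C. Wang, and H. Yang, *Friedrichs learning: weak solutions of partial differential equations via deep learning*, arXiv:2012.08023.

[10] W. E and B. Yu, *The deep Ritz method*, Commun. Math. Stat., 6 (2018).

[11] M. Egert, R. Haller-Dintelmann, and J. Rehberg, *Hardy's inequality for functions vanishing on a part of the boundary*, Potential Anal., 43 (2015).

[12] L. C. Evans, *Partial Differential Equations*, AMS, 1998.

[13] K. O. Friedrichs, *Symmetric positive linear differential equations*, Comm. Pure Appl. Math., 11 (1958).

[14] E. Giné and A. Guillou, *On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals*, Ann. Inst. H. Poincaré Probab. Statist., 37 (2001).

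[15] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., 18 (1995).

[16] P. Grohs and L. Herrmann, *Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions*, arXiv:2007.05384.

[17] I. Gühring, G. Kutyniok, and P. Petersen, *Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms*, Anal. Appl., 18 (2020).

[18] D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995).

[19] Y. Jiao, Y. Lai, Y. Wang, H. Yang, and Y. Yang, *Convergence analysis of the deep Galerkin method for weak solutions*, arXiv preprint, 2023.

[20] B. Kim and Y. J. Lee, *A locking-free enriched linearized neural network for linear elasticity*, arXiv:2611.22398.

[21] P. D. Lax, *Asymptotic solutions of oscillatory initial value problems*, Duke Math. J., 24 (1957).

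[22] Y. Lu, H. Chen, J. Lu, L. Ying, and J. Blanchet, *Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality*, ICLR, 2022.

[23] H. Monsuur, R. Smeets, and R. Stevenson, *Quasi-optimal least squares: inhomogeneous boundary conditions, and application with machine learning*, arXiv:2412.05965.

[24] M. Raissi, P. Perdikaris, and G. E. Karniadakis, *Physics-informed neural networks*, J. Comput. Phys., 378 (2019).

[25] S. Rojas, P. Maczuga, J. Muñoz-Matute, D. Pardo, and M. Paszyński, *Robust variational physics-informed neural networks*, Comput. Methods Appl. Mech. Engrg., 425 (2024).

[26] M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.

[27] T. Udomworarat, I. Brevis, K. G. van der Zee, and S. Rojas, *Neural network approximation in discrete dual norms with adaptive test spaces*, arXiv:2606.20972.

[28] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).

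[29] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).

[30] Y. Zang, G. Bao, X. Ye, and H. Zhou, *Weak adversarial networks for high-dimensional partial differential equations*, J. Comput. Phys., 411 (2020).
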